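# A Short Proof of the Exact Clock-Offset Bound for First-order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unstable first-order plant whose sensor and controller clocks differ by an unknown constant. Wakaiki, Okano, and Hespanha determined exactly which offset intervals a single finite-dimensional linear time-invariant controller can tolerate, and they constructed such controllers. We give a short proof of their theorem that needs no conformal mapping and no interpolation theory. For necessity, we replace the offset by a frequency-dependent gain that cancels the unstable pole, and we count zeros. For sufficiency, we factor the characteristic function. The proof also gives a closed-form controller, of order at most three, for every feasible interval.

## I. Introduction

A controller that receives time-stamped measurements can compensate for irregular sampling by propagating each measurement through a model of the plant. If the sensor and the controller keep different time, the model is run for the wrong duration, and the loop may become unstable. Wakaiki, Okano, and Hespanha [1], [2] studied how large a constant clock offset a linear time-invariant (LTI) controller can withstand. Time-varying offsets and general causal controllers are treated in [3].

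In this paper, we give a simpler proof of the main result of [1], its Theorem 5.1. For a first-order plant with pole $a>0$ and update period $h$, that theorem shows that an offset interval $[\underline\Delta,\overline\Delta]\subset(-h,h)$ with $\underline\Delta<0<\overline\Delta$ can be tolerated exactly when
$$
\overline\Delta-\underline\Delta<\frac2a\log\frac{e^{ah}+1}{e^{ah}-1}.
$$
It also describes a family of stabilizing controllers.

The proof in [1] builds on the stabilization of interval systems [4], [5]. This method goes back to Tannenbaum's solution of the gain margin problem [6], [7], [8, Chap. 11], of which [9, Sec. 2] gives a concise recent account. For clock offsets, the method has three stages:

*Reduction to interpolation:* Robust stabilization is recast as the search for an analytic function that takes prescribed values and omits two real rays.

*Conformal mapping:* The doubly slit plane is mapped onto the disc by means of a square root. The map is irrational, so the existence of a rational solution needs a further argument.

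*Boundary interpolation:* The Nevanlinna–Pick theorem is applied with three nodes, one of which lies on the unit circle.

We replace these stages by two direct arguments, after observing that the offset acts as a real gain in one branch of the plant. First, if the interval is too long, it contains the range of a multiple of $|1-e^{ah}z|^2$ on the unit circle. Used as a gain, this function cancels the unstable pole, and the argument principle gives a contradiction. Second, if the interval is short enough, we write down a controller whose characteristic function is a product of two nonvanishing factors.

The first argument adapts an idea of Middleton and Miller [10]. They bounded the achievable delay margin by replacing the delay with an all-pass function that cancels an unstable pole. The quadratic expression in the second argument is Tannenbaum's inverse conformal map with its denominator cleared; see [9, Eq. (6)] and [1, Remark 5.3]. Our contributions are the gain that gives the sharp bound, an explicit interpolant, and the resulting self-contained proof. The bound and the family of controllers are those of [1].

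Section II describes the system and recalls a stability test. Section III states the theorem, proves it, and compares the proof with the classical one. Section IV concludes the paper.

*Notation and definitions:* We write $\mathbb D$, $\bar{\mathbb D}$, and $\mathbb T$ for the open unit disc, its closure, and its boundary. The imaginary unit is $j$, and $\omega^*$ is the conjugate of $\omega$. As in [1], $z$ stands for the unit delay, so stable transfer functions have no poles in $\bar{\mathbb D}$. Let $\mathcal R$ be the ring of complex rational functions with no poles in $\bar{\mathbb D}$, and let $\mathcal{RH}^\infty$ be its subring with real coefficients.

A *controller* is a rational function $C$. It *stabilizes* $P$ if $(1+PC)^{-1}$, $C(1+PC)^{-1}$, and $P(1+PC)^{-1}$ lie in $\mathcal R$. Allowing complex coefficients does not change the bound: we prove necessity for all such controllers and sufficiency with a real one.

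## II. Problem Statement

Consider the plant $\dot x=ax+bu$ with $a>0$ and $b\ne0$. After scaling the input, we may take $b=a$. The input is held at the value $u_i$ on $[ih,(i+1)h)$. During this period the state is sampled once, at a time $s_i$, and the sample is stamped $s_i+\Delta$, which is assumed to lie in the same period. An estimator runs the plant model from the stamped time to $(i+1)h$ and passes the result $\hat x_{i+1}$ to the controller. Set
$$
\lambda:=e^{ah},\qquad \theta:=e^{-a\Delta}-1,\qquad k:=1+\theta .
$$

Within a period, $x+u_i$ grows like $e^{at}$. The true state evolves for a time $h$, and the estimate for a total time $h-\Delta$. With $x_i:=x(ih)$, we therefore have
$$
x_{i+1}+u_i=\lambda(x_i+u_i),\qquad \hat x_{i+1}+u_i=k\lambda(x_i+u_i).
$$
The transfer function from $u$ to $\hat x$ is thus
$$
P_\theta(z)=-z+k\,\frac{\lambda z(1-z)}{1-\lambda z}
=\frac{(\lambda-1)z}{1-\lambda z}-\theta\,\frac{\lambda z(z-1)}{1-\lambda z}. \tag{1}
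$$
The second expression is the one used in [1]. The first shows that the offset is an uncertain gain $k$.

**Problem 2.1.** *Given an interval $S=[\underline\theta,\overline\theta]$, decide whether one controller stabilizes $P_\theta$ for all $\theta\in S$, and construct such a controller when possible.*

For $n,d\in\mathcal R$ and $k\in\mathbb C$, define the characteristic function
$$
\chi_k:=(1-\lambda z)(d-zn)+k\lambda z(1-z)\,n. \tag{2}
$$
We use the following standard test.

**Lemma 2.2.** *Let $k=1+\theta>0$. If $\chi_k$ has no zero in $\bar{\mathbb D}$, then $C=n/d$ is causal and stabilizes $P_\theta$. The converse holds if $n$ and $d$ have no common zero in $\bar{\mathbb D}$.*

*Proof.* Write $P_\theta=q/p$ with $p=1-\lambda z$ and $q=k\lambda z(1-z)-zp$. Then $\chi_k=pd+qn$. The three closed-loop functions and $1-(1+P_\theta C)^{-1}$ are
$$
pd/\chi_k,\qquad pn/\chi_k,\qquad qd/\chi_k,\qquad qn/\chi_k .
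$$
Together with $d(0)=\chi_k(0)$, this proves the first claim.

Since $q(1/\lambda)\neq0$, the polynomials $p$ and $q$ have no common zero. If $n$ and $d$ have none in $\bar{\mathbb D}$, neither do the four numerators. A zero of $\chi_k$ in $\bar{\mathbb D}$ is then a pole of one of the four functions. $\square$

## III. Exact Bound on Offsets

### A. Main result

For $S=[\underline\theta,\overline\theta]$, put
$$
\underline k:=1+\underline\theta,\qquad \overline k:=1+\overline\theta,\qquad
\beta:=\frac{\sqrt{\overline k}-\sqrt{\underline k}}{\sqrt{\overline k}+\sqrt{\underline k}} .
$$
We call a rational function $g:\bar{\mathbb D}\to\mathbb D$ *admissible* if
$$
g(0)=g(1)=0,\qquad g(1/\lambda)=-\beta .
$$

The next theorem contains [1, Theorem 5.1]. Parts (a)–(c) solve Problem 2.1, and part (d) expresses the solution in the notation of [1].

**Theorem 3.1.** *Let $\lambda>1$ and $-1<\underline\theta<0<\overline\theta$.*

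*(a) Some controller stabilizes $P_\theta$ for all $\theta\in S$ if and only if*
$$
(\lambda-1)^2\,\overline\theta-(\lambda+1)^2\,\underline\theta<4\lambda. \tag{3}
$$
*For $\underline\theta=-\overline\theta$, this condition reads $\overline\theta<2\lambda/(\lambda^2+1)$.*

*(b) If (3) holds, then the following function is admissible:*
$$
g(z)=\frac{\rho z(z-1)}{1-\rho z},\qquad \rho:=\frac{\beta\lambda^2}{\lambda-1+\beta\lambda}. \tag{4}
$$

*(c) For every admissible $g$, the controller $C=n/d$ given by*
$$
n:=\frac{4g}{\lambda z(z-1)},\qquad
d:=zn+\frac{\overline k(1+g)^2-\underline k(1-g)^2}{1-\lambda z} \tag{5}
$$
*stabilizes $P_\theta$ for all $\theta\in S$.*

*(d) Fix $c\in\mathbb C$ with $|c|>1$, and define*
$$
N_0:=\frac{(\lambda-1)z}{z-c},\quad D_0:=\frac{1-\lambda z}{z-c},\quad X_0:=\frac{1-c\lambda}{\lambda-1},\quad Y_0:=-c,
$$
$$
T_1:=\frac{\lambda z(z-1)}{z-c}X_0,\quad T_2:=\frac{\lambda z(z-1)}{z-c}D_0,\quad
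\phi(s):=\frac{1-\sqrt{(1-\overline\theta s)/(1-\underline\theta s)}}{1+\sqrt{(1-\overline\theta s)/(1-\underline\theta s)}} .
$$
*Then $\phi(0)=0$ and $\phi(-1)=-\beta$, and the controller in (c) equals*
$$
\frac{X_0+D_0Q}{Y_0-N_0Q},\qquad\text{where } Q=\frac{\phi^{-1}\circ g-T_1}{T_2}\in\mathcal R. \tag{6}
$$
*Moreover, (3) holds if and only if some $Q\in\mathcal R$ satisfies*
$$
\bigl(1-\theta(T_1+T_2Q)\bigr)^{-1}\in\mathcal R\qquad(\theta\in S). \tag{7}
$$
*If $c$ is real, such a $Q$ can be taken in $\mathcal{RH}^\infty$.*

*Proof.* See Section III-B. $\square$

**Remark 3.2.** For the function (4), the controller (5) is
$$
C(z)=\frac{4\rho(1-\rho z)}{4\rho z(1-\rho z)+\lambda E(z)},\qquad
E(z):=\frac{\overline k(1-2\rho z+\rho z^2)^2-\underline k(1-\rho z^2)^2}{1-\lambda z}.
$$
The numerator of $E$ vanishes at $1/\lambda$, so $E$ is a polynomial of degree at most three. Hence $C$ is real and has order at most three.

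In terms of the offset itself, we recover [1, Corollary 5.4].

**Corollary 3.3.** *Let $a>0$ and $-h<\underline\Delta<0<\overline\Delta<h$. Some controller stabilizes (1) for all $\Delta\in[\underline\Delta,\overline\Delta]$ if and only if*
$$
\overline\Delta-\underline\Delta<\frac2a\log\frac{\lambda+1}{\lambda-1}.
$$

**Example 3.4.** Let $\lambda=2$ and $[\underline k,\overline k]=[1/2,2]$, which covers every offset with $|\Delta|<h$. Then $\beta=1/3$ and $\rho=4/5$, and
$$
C(z)=\frac{16(5-4z)}{75-90z+52z^2-24z^3}.
$$
The characteristic polynomial is $(4-2k)(5-8z+4z^2)^2+(2k-1)(5-4z^2)^2$.

### B. Proofs of Theorem 3.1 and Corollary 3.3

Since $(\lambda+1)^2-(\lambda-1)^2=4\lambda$, condition (3) can be written as
$$
(\lambda-1)^2\,\overline k<(\lambda+1)^2\,\underline k,
\qquad\text{or equivalently}\qquad \beta\lambda<1. \tag{8}
$$
Sufficiency in (a) follows from (b) and (c), and the symmetric case is obtained by substitution.

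***Proof of necessity in (a):*** Suppose that (8) fails and that $C=n/d$ stabilizes $P_\theta$ for all $\theta\in S$. Take $n$ and $d$ to be coprime polynomials. By Lemma 2.2, $\chi_k$ has no zero in $\bar{\mathbb D}$ for any $k\in[\underline k,\overline k]$. Consider the gain
$$
\kappa(z):=\underline k\,\frac{(1-\lambda z)(1-\lambda/z)}{(\lambda-1)^2}.
$$
On $\mathbb T$ we have $\kappa(z)=\underline k\,|1-\lambda z|^2/(\lambda-1)^2$. This lies in $[\underline k,\overline k]$, because $\lambda-1\le|1-\lambda z|\le\lambda+1$ and (8) fails.

For $t\in[0,1]$, substitute $k=(1-t)\underline k+t\kappa(z)$ into (2) to obtain
$$
H_t:=(1-\lambda z)(d-zn)+\bigl((1-t)\underline k+t\kappa\bigr)\lambda z(1-z)\,n .
$$
This is a polynomial, since $z\kappa$ is one. It has no zero on $\mathbb T$, because at each point of $\mathbb T$ it agrees with $\chi_k$ for some $k\in[\underline k,\overline k]$.

By the argument principle, the number of zeros of $H_t$ in $\mathbb D$ is $\frac1{2\pi j}\oint_{\mathbb T}H_t'/H_t\,dz$. This integer depends continuously on $t$, so it is constant. But $H_0=\chi_{\underline k}$ has no zero in $\mathbb D$, whereas both terms of $H_1$ vanish at $1/\lambda\in\mathbb D$. This is a contradiction. $\blacksquare$

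***Proof of (b):*** We have $0<\rho<1$, because $\lambda-1+\beta\lambda-\beta\lambda^2=(\lambda-1)(1-\beta\lambda)>0$. Clearly $g(0)=g(1)=0$, and the choice of $\rho$ gives
$$
g(1/\lambda)=-\frac{\rho(\lambda-1)}{\lambda(\lambda-\rho)}=-\beta .
$$
For $z\in\bar{\mathbb D}$, the point $\rho z$ has real part at most $\rho$, so it is strictly closer to $\rho$ than to $1$. Hence $|g(z)|\le|\rho z-\rho|/|\rho z-1|<1$. $\blacksquare$

***Proof of (c):*** The numerators in (5) vanish at the zeros of their denominators, because $g(0)=g(1)=0$ and $\sqrt{\overline k}\,(1-\beta)=\sqrt{\underline k}\,(1+\beta)$. Thus $n,d\in\mathcal R$.

For $k\in[\underline k,\overline k]$, set $\omega:=\sqrt{\overline k-k}+j\sqrt{k-\underline k}\neq0$. Substituting (5) into (2) gives
$$
\begin{aligned}
\chi_k&=\overline k(1+g)^2-\underline k(1-g)^2-4kg\\
&=(\overline k-k)(1+g)^2+(k-\underline k)(1-g)^2\\
&=(\omega+\omega^*g)(\omega^*+\omega g).
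\end{aligned} \tag{9}
$$
Since $|g|<1$ on $\bar{\mathbb D}$, neither factor vanishes there. Lemma 2.2 completes the proof. $\blacksquare$

Problem 2.1 is now solved. The remaining part is the usual passage to the Youla parameter [11], which we check directly.

***Proof of (d):*** The values of $\phi$ are immediate. Solving $w=\phi(s)$ for $s$ gives
$$
\phi^{-1}(w)=\frac{4w}{\overline\theta(1+w)^2-\underline\theta(1-w)^2}.
$$
For $Q\in\mathcal R$, put $n_Q:=X_0+D_0Q$ and $d_Q:=Y_0-N_0Q$. Since $N_0X_0+D_0Y_0=1$, the characteristic function of $(n_Q,d_Q)$ at $k=1+\theta$ is
$$
(z-c)(N_0n_Q+D_0d_Q)-\theta\lambda z(z-1)n_Q=(z-c)\bigl(1-\theta(T_1+T_2Q)\bigr). \tag{10}
$$
Hence (7) implies (3), by Lemma 2.2 and (a).

Now let $g$ be admissible, and let $n$, $d$, and $\chi_k$ be as in (5) and (9). The function $\chi_1=\overline\theta(1+g)^2-\underline\theta(1-g)^2$ has no zero in $\bar{\mathbb D}$, so
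$$
(\tilde n,\tilde d):=\frac{z-c}{\chi_1}\,(n,d)
$$
is a pair in $\mathcal R$. By (2), it satisfies $N_0\tilde n+D_0\tilde d=1$. It follows that $Q:=Y_0\tilde n-X_0\tilde d\in\mathcal R$ gives $n_Q=\tilde n$ and $d_Q=\tilde d$. Moreover,
$$
T_1+T_2Q=\frac{\lambda z(z-1)}{z-c}\,\tilde n=\frac{4g}{\chi_1}=\phi^{-1}\circ g,
$$
which proves (6).

By (9), $1-\theta(T_1+T_2Q)=\chi_{1+\theta}/\chi_1$, so this $Q$ satisfies (7). If (3) holds, we may use the function (4), and then $Q$ is real whenever $c$ is. $\blacksquare$

***Proof of Corollary 3.3:*** Substitute $\overline k/\underline k=e^{a(\overline\Delta-\underline\Delta)}$ into (8) and take logarithms. $\blacksquare$

### C. Comparison with the interpolation approach

In view of (1), one could also apply the classical gain margin argument directly. Its necessity half has four steps:

1. Show that $\chi_{\overline k}/\chi_{\underline k}$ omits the negative real axis.
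2. Take an analytic square root.
3. Map the right half-plane onto the disc.
4. Apply the Schwarz lemma.

The proof above instead makes one substitution in (2) and counts zeros. It also explains the constant: $((\lambda+1)/(\lambda-1))^2$ is the ratio of the largest to the smallest value of $|1-\lambda z|^2$ on $\mathbb T$.

For sufficiency, the classical interpolant for one unstable pole and one delay is $g=-\beta\lambda z$, up to sign and notation [9, Eq. (10)]. It cannot be used here, because the uncertain branch in (1) also vanishes at $z=1$. This boundary condition is handled in [1] by the Pick criterion and the Schur–Nevanlinna algorithm. Formula (4) meets it directly.

## IV. Concluding Remarks

We proved the exact bound of [1] on constant clock offsets for unstable first-order plants under finite-dimensional LTI control, together with its controller formulas. The only analytic tool was the argument principle, and the construction gave a controller of order at most three. The small-gain condition of [1] for multi-input plants is a separate result that we did not revisit. Our argument relies on the offset entering as a single real gain, and it does not determine the exact bound for plants of higher order.
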